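# WEAK CONVERGENCE OF REGULARIZED NEWTON METHODS IN HILBERT SPACES: THE CRITICAL ORDER IS FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, let $\Phi$ be a convex function that attains its minimum and whose derivative of order $p$ is $L$-Lipschitz. The regularized Newton method of order $p$, or basic tensor method, minimizes at each step the Taylor polynomial of degree $p$ of $\Phi$ plus $\frac{M}{(p+1)!}\|s\|^{p+1}$. We determine the orders for which a large enough ratio $M/L$ guarantees weak convergence of the iterates. If $2\le p\le4$ and $M\ge3L$, the iterates converge weakly to a minimizer, and the values converge at the rate $o(k^{-p})$. No error bound and no boundedness assumption is needed. If $p\ge5$, then for arbitrarily large $M/L$ there is a coercive convex function on $\ell^2$ for which the iterates accumulate on a whole segment of minimizers.

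**Key-words.** Regularized Newton method, tensor methods, large step condition, weak convergence, convex counterexamples.

**AMS subject classification.** 47J25, 49M15, 65K05, 90C25.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, and let $\Phi:\mathcal H\to\mathbb R$ be a convex function whose set $S$ of minimizers is nonempty. We fix $p\ge2$ and assume that $\Phi$ is $C^p$, with $\nabla^p\Phi$ Lipschitz of constant $L$. Let $\mathcal T_x(s)=\sum_{q\le p}\frac1{q!}\nabla^q\Phi(x)[s]^q$. Given $M>0$, we study the sequences generated by

$$(\mathrm{RN}_p)\qquad\begin{cases}\nabla\mathcal T_{x_k}(s_k)+\lambda_ks_k=0,\quad\lambda_k=\frac M{p!}\|s_k\|^{p-1},\\ x_{k+1}=x_k+s_k.\end{cases}$$

For $p=2$ this is the cubic regularization of Nesterov and Polyak [14]. It is a time discretization, with a closed-loop parameter, of the Regularized Newton dynamic of Attouch and Svaiter [3],

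$$(\mathrm{RN})\qquad\lambda(t)\dot x(t)+\tfrac d{dt}\nabla\Phi(x(t))+\nabla\Phi(x(t))=0.$$

For $p\ge3$ it is the basic tensor method [6, 13].

The trajectories of (RN) converge weakly when $\lambda$ is bounded and $\liminf\dot\lambda/\lambda>-1$ [3]. Building on [4], Attouch and Baillon [1] showed that they need not converge strongly. They conjectured that their results have a counterpart for the associated Newton algorithms with a large step condition. For the proximal algorithm [10] and for FISTA [5], the picture is indeed that weak convergence holds and strong convergence can fail.

For $(\mathrm{RN}_p)$, weak convergence itself is the difficulty. A step is a proximal step with a relative error $L/M$, whereas Rockafellar's theorem [16] requires summable errors. The methods of [2, 11, 17] avoid this by adding an extragradient correction. For the uncorrected method, the values converge at the rate $O(k^{-p})$ when sublevel sets are bounded [13, 14]. Convergence of the iterates has been obtained for regularized quadratic models under an error bound [18], a Kurdyka–Łojasiewicz inequality [19], or conditions that give quasi-Fejér monotonicity in a variable metric [9]. Bolte and Pauwels [7] gave smooth convex counterexamples for several other methods. We know of no result that decides the question for $p\ge3$ under convexity alone.

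The answer depends on the order.

a) If $p\ge5$, weak convergence can fail in $\ell^2$, however large $M/L$ is, even for coercive $\Phi$ (Theorem 3.2).

b) If $2\le p\le4$ and $M\ge3L$, every sequence generated by $(\mathrm{RN}_p)$ converges weakly to a point of $S$ (Theorem 4.1). For $p=3,4$ this contains the range $M\ge pL$ of [13].

Here is an informal account of the threshold. To produce a relative error $\varepsilon$ that deflects a step, the slope of $\Phi$ along the motion must vary nearby by a relative amount $\varepsilon^p$. Errors of size $\varepsilon$ can sustain such variations by making the path oscillate, but they must do so on every dyadic scale. After $j$ halvings of $\Phi-\min\Phi$ there are about $j$ scales, which leaves $\varepsilon^2/j$ for each. Hence $\varepsilon_j\lesssim j^{-1/(p-2)}$. The distances travelled between halvings are only square summable, so the relevant series is $\sum\varepsilon_j^2$. The borderline is $p=4$, where a further argument is needed.

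Section 2 collects preliminary facts. Sections 3 and 4 are independent of each other.

## 2. THE REGULARIZED NEWTON METHOD OF ORDER $p$

**2.1. Basic facts.** The step $s_k$ is a critical point of $\mathcal T_{x_k}(s)+\frac M{(p+1)!}\|s\|^{p+1}$. As observed in [13], the Hessian of this function is at least $\frac{M-pL}{p!}\|s\|^{p-1}I$. So the step exists and is a global minimizer when $M\ge pL$, and it is unique when $M>pL$.

Multiplying $\Phi$ by a constant, **we assume from now on that $M=p!$**. Taylor's formula gives

$$\|\nabla\Phi(x+s)-\nabla\mathcal T_x(s)\|\le\tfrac LM\|s\|^p.\tag{1}$$

Both $(\mathrm{RN}_p)$ and $L$ are invariant under the change of scale

$$\Phi\longmapsto h^{-p-1}\Phi(\bar x+h\,\cdot).\tag{2}$$

The *duration* of step $k$ is $\tau_k=1/\lambda_k=\|s_k\|^{1-p}$. We write $D(y,x)=\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle\ge0$. The letters $c,C$ denote positive constants that depend only on $p$.

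**2.2. Two calculus lemmas.** The first is a form of the Landau–Kolmogorov inequality.

**Lemma 2.1.** Let $m\le3$, and let $f:\mathbb R^m\to\mathbb R$ have a $\Lambda$-Lipschitz derivative of order $q\le p$. On every cube $Q$ of side $\ell$,

$$\|\nabla^if\|\le C\big(\ell^{-i}\operatorname{osc}_Qf+\Lambda\ell^{q+1-i}\big),\qquad1\le i\le q.$$

If $m=1$ and $R\ge1$, then $\operatorname{osc}_{[-R,R]}f\le CR^{q+1}(\operatorname{osc}_{[0,1]}f+\Lambda)$.

*Proof.* On $Q$, the function $f$ is within $C\Lambda\ell^{q+1}$ of its Taylor polynomial at any point of $Q$. Rescale, and use the equivalence of norms on polynomials of degree at most $q$. The second assertion follows from the first and Taylor's formula. □

**Lemma 2.2.** Let $G(z)=\log\sum_m\exp z_m$, or let $G$ be a fixed smooth function of one variable whose derivatives of positive order are bounded. Let $P=(P_m)$ be smooth on $\mathbb R$ or $\mathbb R^2$. Suppose that at some point the derivatives of orders $1,\dots,p+1$ of each $P_m$ are $O(\theta)$. Then the same holds for $\theta G(P/\theta)$, with constants independent of the number of indices $m$.

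*Proof.* The derivatives of $\log\sum\exp$ are joint cumulants under a probability measure. They are therefore bounded with respect to the supremum norm, uniformly in the dimension. Apply the chain rule. □

## 3. A SEQUENCE THAT DOES NOT CONVERGE WEAKLY WHEN $p\ge5$

In this section $p\ge5$ and $\gamma=1/(2p)$. We first build a convex function with small gradient that is strongly convex near each point of a very long, almost straight chain. It is an entropic smoothing, as in [12], of a maximum of functions attached to a helix with lacunary frequencies.

**Lemma 3.1.** Let $\varepsilon>0$ be small enough, $\mu=1/\log(1/\varepsilon)$ and $\delta=\varepsilon/\mu^2$. Let $N\ge2$ satisfy $J:=\lceil\log_2N\rceil\le\varepsilon^{-2-\gamma/2}$. Let $\mathbf e,\mathbf e'$ be orthonormal, and let $\mathcal K\simeq\mathbb C^J$ be a subspace orthogonal to them. There exist points

$$y_k=k\mathbf e+\varepsilon k\mathbf e'+z_k\quad(0\le k\le N),\qquad z_k\in\mathcal K,\quad z_0=0,\quad\|z_{k+1}-z_k\|\le\varepsilon,$$

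and a smooth convex function $\Psi:\mathcal H\to\mathbb R$ such that:

i) $|\Psi|\le\varepsilon$ and $\nabla^2\Psi\succeq c\mu\delta^{p-1}I$ on each ball $B(y_k,\delta)$;

ii) $\|\nabla^q\Psi(y_k)[y_{k+1}-y_k]^{q-1}\|\le C\varepsilon$ for $1\le q\le p$ and $k<N$;

iii) $|\langle\nabla\Psi,u\rangle|\le C\delta^{p-1}\|u\|$ everywhere, for $u\perp\mathcal K$;

iv) $|\nabla^q\Psi[u]^q|\le C\mu^{1-q/(p+1)}\zeta^q$ everywhere, for $\|u\|=1$ and $1\le q\le p+1$. Here $\zeta^{p+1}=\mu\|u'\|^{p+1}+\delta^{p-1}$, and $u'$ is the projection of $u$ onto $\mathbb R\mathbf e\oplus\mathcal K$.

*Proof.* Set $\theta=\varepsilon^{1+\gamma}$ and $n=\lceil\varepsilon^{\gamma-1}\mu^{-4}\rceil$, so that $n\delta\to0$ as $\varepsilon\to0$. Let $H=\sum_{l\le J}1/l\le C/\mu$ and $c_l=\varepsilon(lH)^{-1/2}$. Define

$$w_m=\big(c_le^{i2^{-l}m}\big)_{1\le l\le J},\qquad z_k=\big(c_l2^l(e^{i2^{-l}k}-1)\big)_{1\le l\le J}.$$

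Then $\|w_m\|=\varepsilon$ and $\|z_{k+1}-z_k\|\le\varepsilon$. For $d=|k-m|\in[1,N]$, keeping one term with $2^{l-1}\le d\le2^l$ gives

$$\langle w_m,y_m-y_k\rangle=\sum_lc_l^22^l\big(1-\cos(2^{-l}d)\big)\ge\frac{c\mu\varepsilon^2d}{\log2d}.\tag{3}$$

Fix an even smooth convex function $b$ with $b''=1$ on $[-1,1]$ and $b''=0$ outside $[-2,2]$. Let $\Pi$ be the projection onto $\mathbf e^\perp$. For $0\le m\le N$ put

$$\begin{aligned}P_m(y)={}&\langle w_m,y-y_m\rangle+\mu\delta^{p+1}\sum_{|i|\le n}\Big[b\Big(\frac{\langle y,\mathbf e\rangle-m-i}\delta\Big)-b\Big(\frac i\delta\Big)\Big]\\&+\mu\delta^{p-1}\Big(\sqrt{1+\|\Pi(y-y_m)\|^2}-1\Big),\end{aligned}$$

and let $\Psi=\theta\log\sum_m\exp(P_m/\theta)$. These functions are convex. The last two terms of $P_m$ have gradient $O(\delta^{p-1})$, which proves iii).

We have $P_m(y_m)=0$. At $y_k$, the last two terms of $P_m$ are at most $Cn\delta^pd$. Since $p\ge5$,

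$$n\delta^p\le\varepsilon^{4+\gamma}\mu^{-C}=o(\mu\varepsilon^2/J).$$

So (3) gives $P_m(y_k)\le-c\mu\varepsilon^2d/\log2d$. For $d>n$ we have $d/\log^22d\ge cn\mu^2$, whence $\exp(P_m(y_k)/\theta)\le(2d)^{-c/\mu}$. The sum of these terms is $o(1)$, and therefore $0\le\Psi(y_k)\le\theta\log(2n+2)$.

On $B(y_k,\delta)$ each $P_m$ varies by $O(\varepsilon\delta)=o(\theta)$. Thus $|\Psi|\le\varepsilon$ there, and the indices with $|m-k|\le n$ carry at least half of the weights $\exp((P_m-\Psi)/\theta)$. For these indices $\|\Pi(y-y_m)\|\le1$ on the ball, so $\nabla^2P_m\succeq c\mu\delta^{p-1}I$. Since $\nabla^2\Psi$ dominates the weighted mean of the $\nabla^2P_m$, we obtain i).

At $y_k$, the derivatives of orders $1,\dots,p+1$ of the last two terms of $P_m$ are $O(\delta^{p-1})$, because $b$ is quadratic near $0$. Also $|\langle w_m,y_{k+1}-y_k\rangle|\le\varepsilon^2\le\theta$. Lemma 2.2, in the directions $y_{k+1}-y_k$ and $(\theta/\varepsilon)u$ with $\|u\|=1$, gives ii).

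Finally, $\nabla^qP_m[u]^q$ is a sum of terms of sizes $\delta^{p-1}$, $\varepsilon\|u'\|$ (if $q=1$) and $\mu\delta^{p+1-q}\|u'\|^q$ (if $q\ge2$). Each is at most $\theta^{1-q/(p+1)}\zeta^q$, because $\delta^{p-1}\le\theta$ and $\varepsilon^{p+1}\le\mu\theta^p$. Apply Lemma 2.2 in the direction $\theta^{1/(p+1)}u/\zeta$. As $\theta\le\mu$, iv) follows. □

**Theorem 3.2.** Let $p\ge5$ and $0<L<M/p$. There exist a coercive convex function $\Phi$ of class $C^{p+1}$ on $\ell^2$, with $\|\nabla^{p+1}\Phi\|\le L$, and a point $x_0$, with the following property. The sequence generated by $(\mathrm{RN}_p)$ is bounded, and its strong cluster points form a segment of length one in $S$. In particular, it does not converge weakly.

*Proof.* Write $\mathcal H=\mathbb R\mathbf e_0\oplus\bigoplus_{j\ge j_0}(\mathbb R\mathbf e_j\oplus\mathcal H_j)$, with $j_0$ large and $\mathcal H_j\simeq\ell^2$. Let $x^j=\langle x,\mathbf e_j\rangle$, and set

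$$a_j=(j!)^{-2},\quad\rho_j=j^{-1/2-\gamma/20},\quad\varepsilon_j=j^{-1/2+\gamma/10},$$

$$Q(x)=\tfrac12\sum_{j\ge j_0}a_j(x^j)^2,\qquad x_0=\sum_{j\ge j_0}\rho_j\mathbf e_j.$$

Let $\mu_j,\delta_j$ correspond to $\varepsilon_j$. We define the sequence first and the function afterwards.

*Step 1: the sequence.* A *free step* is a step of $(\mathrm{RN}_p)$ for $Q$, so that $\nabla Q(x_{k+1})=-\|s_k\|^{p-1}s_k$. It divides each $x^j$, $j\ge j_0$, by $1+a_j\tau_k$ and leaves the other components fixed. It changes $x^j$ by at most $(a_j\rho_j)^{1/p}=o(\rho_j)$.

We take free steps, with one exception for each $j$. At the first iterate $\bar x$ such that $\xi:=\bar x^j\le\rho_j/2$, we start *phase $j$*. Put

$$h=\big((1-\mu_j)a_j\xi\big)^{1/p},\qquad N=\lceil2\mu_j\xi/h\rceil.$$

Then $J\le Cj\log j\le\varepsilon_j^{-2-\gamma/2}$. Apply Lemma 3.1 with $\varepsilon=\varepsilon_j$, $\mathbf e=-\mathbf e_j$, $\mathbf e'=\pm\mathbf e_0$ and $\mathcal K\subset\mathcal H_j$. The next $N$ iterates are $\bar x+hy_1,\dots,\bar x+hy_N$. During this phase $x^j\sim\rho_j/2$.

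Consider the first time at which $x^j\le3\rho_j/4$. The free steps made so far satisfy $\sum a_j\tau_k\ge\log(4/3)$, and each term is $o(1)$. Split them into two groups, each with sum at least $1/10$. It follows that from this time on

$$x^i\le100\rho_i(a_j/a_i)^2\qquad(j_0\le i<j).$$

Hence the phases occur in increasing order. They all occur, since the durations of free steps are bounded below. While $\rho_j/8\le x^j\le3\rho_j/4$, no other phase takes place, and

$$\|\nabla Q(x)-a_jx^j\mathbf e_j\|\le Ca_jj^{-2}=o(\varepsilon_ja_j\rho_j).\tag{4}$$

In particular, a free step that ends in this range equals $-(a_jx^j)^{1/p}(\mathbf e_j+o(1))$.

Phase $j$ changes $x^0$ by $\pm\varepsilon_jNh\sim\pm\mu_j\varepsilon_j\rho_j$. These amounts tend to zero and are not summable. Choose the signs so that $x^0$ increases until it exceeds $1$, then decreases until it is negative, and so on. Each $x^j$ decreases to $0$. The $\mathcal H_j$-component moves only in phase $j$ and has norm at most $\rho_j$. Since $\sum\rho_j^2<\infty$, the sequence is bounded by a constant, and its cluster set is a segment of length one.

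*Step 2: the correction for phase $j$.* Drop the index $j$ from $\varepsilon,\mu,\delta$. We work in the variable $y=(x-\bar x)/h$, rescale functions by (2), and write $t=\langle y,\mathbf e\rangle$. The $j$-th term of $Q$ becomes a quadratic $q(t)$ with

$$q''=a,\qquad aN\sim2\mu,\qquad q'\big(\tfrac{N-1}2\big)=-1+O(\varepsilon).$$

Let $\chi(t)=\frac a2(t+\frac12)(N-\frac12-t)$ on $[-1,N]$. Extend $\chi$ by cutting off $\chi''$ smoothly on the two adjacent unit intervals, with $-a\le\chi''\le0$. Then $q+\chi$ is convex, and it is affine with slope $-1+O(\varepsilon)$ on $[-1,N]$. The derivatives of $\chi$ of orders $1,\dots,p+1$ are $O(\mu)$.

Fix a smooth convex function $\varrho$ with $\varrho(z)=\max(z,0)$ for $|z|\ge1$, and put

$$U=\chi(t)+\Psi(y),\qquad R=\tfrac\mu{10}\,\varrho(10U/\mu).$$

The function $q+R$ is convex, because it is a convex nondecreasing function of the convex functions $q$ and $q+U$. By iv) and Lemma 2.2,

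$$|\nabla^{p+1}R[u]^{p+1}|\le C\big(\mu\|u'\|^{p+1}+\delta^{p-1}\big)\qquad(\|u\|=1).\tag{5}$$

On the balls $B(y_k,\delta)$, $k<N$, we have $\chi\ge\mu/5$, and so $R=U$.

We claim that $R$ vanishes near every other iterate $y$. Let $y_*=y_0$ if $y$ precedes the phase, and $y_*=y_N$ otherwise. By Step 1, $t\le-0.9$ in the first case and $t\ge N$ in the second. Moreover $y-y_*\perp\mathcal K$, and

$$\|y-y_*\|\le C\rho_j^{-1}|\langle y-y_*,\mathbf e\rangle|.$$

Indeed, in the range of (4) the free steps are almost parallel to $\mathbf e$. Outside this range, $x^j$ differs from its value at $y_*$ by at least $c\rho_j$, and the sequence is bounded. Since $\delta^{p-1}/\rho_j=o(\mu)$, properties i) and iii) give $\Psi(y)\le o(\mu)(1+|\langle y-y_*,\mathbf e\rangle|)$. By concavity, $\chi(t)\le-\frac\mu2\operatorname{dist}(t,[-\frac12,N-\frac12])$. Thus $U(y)<-\mu/10$, which proves the claim.

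*Step 3: making the steps exact.* Let $k<N$ and $s=y_{k+1}-y_k=\mathbf e+O(\varepsilon)$. Let $\mathcal T$ be the Taylor polynomial of $Q+R$ at $y_k$. The Hessians of the other terms of $Q$ annihilate $s$. So ii) and (4) show that

$$z:=-\nabla\mathcal T(s)-\|s\|^{p-1}s=O(\varepsilon).$$

Choose $z'=O(\varepsilon)$ such that $\pi(y)=\langle s,y\rangle^{p-1}\langle z',y\rangle$ satisfies $\nabla\pi(s)=z$. Multiply $\pi(y-y_k)$ by a radial cutoff at scale $\delta$, supported in $B(y_k,\delta)$ and equal to $1$ near $y_k$. The resulting bump has derivatives of order $i$ bounded by $C\varepsilon\delta^{p-i}$.

Adding this bump makes $s$ a solution of $(\mathrm{RN}_p)$ at $y_k$. Its Hessian is $O(\mu^2\delta^{p-1})$, so convexity is preserved by i). Its derivative of order $p+1$ is $O(\mu^2)$. Comparing the coordinates $x^j$ shows that the bumps of all phases have disjoint supports, and that each vanishes near all the other iterates.

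*Step 4: summation.* In the original variables, let $\Phi$ be the sum of $Q$, all the functions $R$, and all the bumps. The spaces $\mathbb R\mathbf e_j\oplus\mathcal H_j$ are orthogonal. So, by (5), any finite sum of corrections from phases $j\ge j_1$ has its derivative of order $p+1$ bounded by

$$C\Big(\mu_{j_1}+\sum_{j\ge j_1}\delta_j^{p-1}\Big),$$

which tends to $0$ as $j_1\to\infty$. Each correction vanishes near $x_0$. The series therefore converges in $C^{p+1}$ on bounded sets, $\Phi$ is convex, and $\|\nabla^{p+1}\Phi\|\le L/2$ for $j_0$ large.

Taylor polynomials can be computed term by term, so the sequence of Step 1 is the one generated by $(\mathrm{RN}_p)$ for $\Phi$. At the end points of the phases, $\nabla\Phi=\nabla Q\to0$. These points accumulate on the whole segment, which thus consists of minimizers.

To make $\Phi$ coercive, add a small multiple of $\varrho(\sqrt{1+\|x\|^2}-R_0)$, with $R_0$ so large that this term vanishes near the sequence. □

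## 4. ON THE WEAK CONVERGENCE PROPERTY WHEN $p\le4$

**Theorem 4.1.** Let $2\le p\le4$ and $M\ge3L$. Let $\Phi$ be convex, with $\nabla^p\Phi$ $L$-Lipschitz and $S\ne\emptyset$. Then every sequence generated by $(\mathrm{RN}_p)$ converges weakly to a point of $S$, and $\Phi(x_k)-\min\Phi=o(k^{-p})$.

**4.1. The effective error.** Assume $\min\Phi=0$. By (1) and convexity, $\Phi(x_k)-\Phi(x_{k+1})\ge\frac23\|s_k\|^{p+1}$. If some $s_k=0$, then $x_k\in S$ and the sequence is stationary from then on. We exclude this case.

Put $t_k=\sum_{i<k}\tau_i$, which tends to $+\infty$. Let $x(t)$ be the piecewise affine curve with $x(t_k)=x_k$, and let $F(t)=\Phi(x(t))$. For $t\in\,]t_k,t_{k+1}]$ define

$$v=s_k/\tau_k,\quad g=\nabla\Phi(x_{k+1}),\quad e=g+v,\quad E=D(x_k,x_{k+1})/\tau_k,\quad\bar F=\Phi(x_{k+1}).$$

Then $\|v\|=\|s_k\|^p$, and

$$\|e\|\le\tfrac13\|v\|,\qquad\dot F\le\langle g,v\rangle\le-\tfrac23\|v\|^2,\qquad\int_{t_k}^{t_{k+1}}\dot F=\int_{t_k}^{t_{k+1}}\big(\langle g,v\rangle-E\big).\tag{6}$$

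Errors in directions of high curvature are harmless. We therefore define the *effective error* by

$$\sigma=\sup\big\{|\langle e,u\rangle|:\ \|u\|=1,\ D(x_{k+1}+\|s_k\|u,\,x_{k+1})\le7\|s_k\|^{p+1}\big\},$$

with $\sup\emptyset=0$. For every $\xi$ with $\Phi(\xi)\le\Phi(x_{k+1})$,

$$\tfrac12\|x_{k+1}-\xi\|^2+\tau_k\big(\Phi(x_{k+1})-\Phi(\xi)\big)\le\tfrac12\|x_k-\xi\|^2+\tau_k\sigma\|x_{k+1}-\xi\|.\tag{7}$$

Indeed, convexity gives (7) with last term $\tau_k\langle e,x_{k+1}-\xi\rangle-\frac12\|s_k\|^2$. This term is negative if $\|x_{k+1}-\xi\|\le\|s_k\|$. Otherwise the unit vector from $x_{k+1}$ towards $\xi$ is admissible in the definition of $\sigma$.

The main estimate is the following.

**Proposition 4.2.** For $T$ large, put $\eta=(\log\log T)^2/\log T$ and $V=\bar F(T/4)+T^{-5/4}$. Then

$$\int_T^{2T}\sigma^2\le C\eta^{1.005}\,V.$$

Its proof occupies Sections 4.2–4.4. We write $\mathcal N$ for any quantity that is $O(\eta^mV)$ for every $m$, as $T\to\infty$.

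**4.2. Forward and backward averages.** Suppose first that some step has $t_k\le T/2$ and $\tau_k\ge T/8$. On this step $\|v\|+\|g\|\le CT^{-4/3}$. For $t>t_{k+1}$, convexity and (6) give

$$\int_{t_{k+1}}^t\|v\|^2\le CT^{-4/3}\int_{t_{k+1}}^t\|v\|.$$

Hence $\int_T^{2T}\|v\|^2\le CT^{-5/3}$, and the proposition holds.

We may thus assume that a whole step lies in $[T/4,T/2]$. Then $\int_{T/2}^\infty|\dot F|\le V$, and each step $k$ that meets $]T/2,\infty[$ satisfies $\|s_{k-1}\|^{p+1}\le\frac32V$. If such a step has $\tau_k>T^{0.9}$, then

$$F(t_k)-F(t_{k+1})\le\tfrac43\|s_{k-1}\|^p\|s_k\|\le CV^{\frac p{p+1}}T^{-\frac{0.9}{p-1}}\le CT^{-0.05}V.\tag{8}$$

Set $T_0=T^{0.9}$, $T_1=T^{0.97}$ and $T_2=T^{0.99}$. The *windows* are the intervals $]iT_0,(i+1)T_0]$, and $[t]$ is the left end of the window containing $t$. By the pigeonhole principle, there is an interval $I$, made of windows, with $[T,2T]\subset I\subset[3T/5,3T]$, such that $F$ decreases by at most $CT^{-0.01}V$ within distance $2T_2$ of each end of $I$.

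On $[0,\infty[$ consider the probability density

$$K_\infty(u)=\eta T_1^{-1}(1+u/T_1)^{-1-\eta}.$$

Its mass beyond $T_2$ is smaller than any power of $\eta$. Let $K$ be its normalized restriction to $[0,T_2]$, and let $\nu=K(0)\le1/T_1$. Put $A^\pm f(t)=\int K(u)f([t]\pm u)\,du$, and

$$d=A^+v,\qquad d^-=A^-v,\qquad m^\pm=A^\pm\dot F,\qquad r=v-d,\qquad b=d-d^-.$$

**Lemma 4.3.** We have

$$\int_Im^\pm=\int_I\dot F+\mathcal N,\qquad\int_I\|d\|^2\le\int_I\|v\|^2+\mathcal N,$$

$$\int_I\langle v,b\rangle=\mathcal N,\qquad\int_I\|b\|^2\le C\eta^2\int_I\|r\|^2+\mathcal N.$$

*Proof.* Let $P^\pm f(t)=\int K_\infty(u)f(t\pm u)\,du$. We pass from $1_IA^\pm f$ to $P^\pm(1_If)$ in three moves. Replacing $[t]$ by $t$ changes the kernel by at most a convolution kernel of mass $C\nu T_0$. Moving $1_I$ inside the integral involves only the values of $f$ within $T_2$ of the ends of $I$. Replacing $K$ by $K_\infty$ changes the kernel by less than any power of $\eta$ in $L^1$. By Young's inequality,

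$$\|1_IA^\pm v-P^\pm(1_Iv)\|_{L^2}^2=\mathcal N,\qquad\|1_IA^\pm\dot F-P^\pm(1_I\dot F)\|_{L^1}=\mathcal N.$$

The operators $P^\pm$ preserve integrals, and they are mutually adjoint contractions of $L^2$. This gives the first three assertions.

Since $K_\infty$ decreases, for $\omega>0$ we have

$$0\le\int K_\infty(u)\sin\omega u\,du\le\omega\int_0^{\pi/\omega}uK_\infty(u)\,du\le\frac{\pi\eta}{1-\eta}\Big(1+\frac\pi{\omega T_1}\Big)^{-\eta},$$

$$\int K_\infty(u)(1-\cos\omega u)\,du\ge\int_{2\pi/\omega}^\infty K_\infty=\Big(1+\frac{2\pi}{\omega T_1}\Big)^{-\eta}.$$

By Plancherel's theorem, $\|(P^+-P^-)f\|_{L^2}\le C\eta\|f-P^+f\|_{L^2}$. This gives the last assertion. □

Let $X=x([t])$. The measure $-dK$ on $]0,\infty[$ is positive, with mass $\nu$. Integrating by parts, $d$ and $m^+$ are the integrals of $x([t]+u)-X$ and $F([t]+u)-\Phi(X)$ against this measure. The same holds backwards in time. Convexity therefore gives, for all $y\in\mathcal H$,

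$$\langle\nabla\Phi(y),d\rangle\le m^++\nu D(X,y),\qquad\langle\nabla\Phi(y),d^-\rangle\ge m^--\nu D(X,y).\tag{9}$$

On step $k$ define

$$B^+=m^+-\langle g,d\rangle,\qquad B^-=\langle g,d^-\rangle-m^-,$$

$$Z=\nu\big(\|s_k\|^{p+1}+\|v\|\,\|X-x_{k+1}\|+D(X,x_{k+1})\big).$$

By (9), $B^\pm\ge-Z$. If $t$ lies in the window $W$, then

$$Z\le C\nu\Big(F(t_k)-F(t_{k+1})+\int_W|\dot F|+\|v\|\int_W\|v\|\Big).$$

Using (8) for the steps longer than $T_0$, we get $\int_IZ\le C\nu T^{0.95}V=\mathcal N$.

Now integrate $B^+\ge-Z$ over $I$, using (6) and Lemma 4.3. The steps cut by the ends of $I$ contribute $\mathcal N$, by (8) and the choice of $I$. We find $\int_I(\langle g,r\rangle-E)\ge\mathcal N$. Since $g=e-v$ and $2\langle v,r\rangle=\|r\|^2+\|v\|^2-\|d\|^2$, this yields

$$\int_I\big(\tfrac12\|r\|^2+E\big)\le\int_I\langle e,r\rangle+\mathcal N.\tag{10}$$

**4.3. Analysis of one step.** Fix $t\in I$ in step $k$. In this subsection we use *local units*: we apply (2) with $\bar x=x_{k+1}$ and $h=\|s_k\|$, and divide times by $\tau_k$. The quantities $v,g,e,d,r,b,\sigma$ are divided by $\|v\|$, and $m^\pm,B^\pm,E,Z$ are divided by $\|v\|^2$. Thus $x_{k+1}=0$, $x_k=-d-r$ and $\|d+r\|=1$. Put

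$$\phi=D(\cdot,0),\qquad\psi=\langle\nabla\phi,d\rangle,$$

so that $E=\phi(x_k)$.

**Lemma 4.4.** For a suitable constant $C_1$, the number $B=B^++B^-+C_1Z$ is positive, satisfies $|B^\pm|\le B$, and has the following properties.

i) If $\|y\|\le50$, then $\psi(y)$ and $-\langle\nabla\phi(y),d^-\rangle$ are at most $B(1+\phi(y))$.

ii) $|\langle e,b\rangle|\le\sigma\|b\|+B/3$.

iii) Suppose that $\|d\|\le2$, $B+\|b\|^2\le\kappa\le1$, $\|y\|\le5$ and $\phi(y)=O(\kappa)$. Then

$$|\psi(y+ad)|\le C\big(B+\|b\|\kappa^{p/(p+1)}\big)\qquad\text{for }|a|\le20.$$

*Proof.* i) Let $n=\max(1,\|X-y\|)$. On the segment from $y$ to $y+(X-y)/n$ we have $0\le\phi\le\phi(y)+\phi(X)/n$. Lemma 2.1 bounds the derivative at $y$, and gives

$$D(X,y)\le C\big(\phi(X)+n(1+\phi(y))\big).$$

Hence $\nu D(X,y)\le CZ(1+\phi(y))$. Use (9) and $B^\pm\ge-Z$, and take $C_1$ large.

ii) If $B\ge\|b\|$, use $\|e\|\le1/3$. Otherwise, by i), $\log(1+\phi)$ has slope at most $2$ in the direction $u=b/\|b\|$. So $\phi(u)<7$, and $u$ is admissible for $\sigma$.

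iii) Let $\|z\|\le45$ and $\phi(z)>0$, and define $\ell$ by $1/\ell=B+\|b\|(1+\phi(z)^{-1/(p+1)})$. By i), $0\le\phi\le C(\phi(z)+B\ell)$ on $[z,z+\ell b]$. Lemma 2.1 gives

$$|\langle\nabla\phi(z),b\rangle|\le C\big(\phi(z)/\ell+B+\|b\|^{p+1}\ell^p\big).$$

Since $d=d^-+b$, this and i) imply that, at $z$,

$$|\psi|\le C\Big(B(1+\phi)+\|b\|\big(\phi+\phi^{p/(p+1)}\big)\Big).\tag{11}$$

This also holds where $\phi=0$, since $\nabla\phi=0$ there. In particular $|\psi|\le C(\kappa+\phi)$. Gronwall's lemma gives $\phi(y+ad)=O(\kappa)$, and (11) completes the proof. □

Set

$$Y=\|r\|^2+E+B/\eta+\|b\|^2/\eta^2,$$

and call $t$ *calm* if $Y\le\eta^{0.99}$ in local units. At a calm time with $p=4$, let $w=10\|d\|^{-3/4}d$, and define

$$\Delta=\big[\phi(w)-\phi(w-d)\big]-\big[\phi(-w)-\phi(-w-d)\big].$$

This measures the increase of the slope along $d$ near the step. Convexity and Lemma 4.4 iii), with $y=0$ and $\kappa=B+\|b\|^2$, give

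$$0\le\Delta\le C\eta Y,\qquad|\phi(w)-\phi(-w)|\le C\eta Y.\tag{12}$$

For $p\le3$ put $\Delta=0$. Finally let

$$\beta=(\Delta+\eta^{2.04})^{1/4}\ \text{ at calm times},\qquad\beta=B^{1/4}+\|b\|^{1/3}\ \text{ at other times}.$$

**Lemma 4.5.** For $T$ large,

$$\langle e,r\rangle\le\tfrac49\|r\|^2+\tfrac12E+C\beta^2,\qquad\sigma^2\le C\big(\|r\|^2+E+\beta^2\big).\tag{13}$$

If $t$ is calm and $p=4$, then $\Gamma(y)=\phi(y+w)-\phi(y-w)$ satisfies

$$\Delta\le\Gamma(x_{k+1})-\Gamma(x_k)+C\eta^{2.04}.\tag{14}$$

*Proof.* Let $A$ be a large constant, fixed below. If $\|r\|\ge3/4$, $E\ge1/8$ or $A\beta\ge1/4$, then (13) follows from $\|e\|\le1/3$. For the last two cases, use $\frac13\|r\|\le\frac49\|r\|^2+\frac1{16}$. None of these cases is calm. We may therefore assume that

$$\alpha^2:=\|r\|^2+E+A^2\beta^2<1,\qquad\|d\|\le2.$$

Note that $B+\|b\|^2\le\beta^2$, and that $\alpha^2\le2\eta^{0.99}$ at calm times.

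Call $u$ *small* if $\|u\|\le\alpha$ and $\phi(u)\le\alpha^2$. The vector $-r=x_k+d$ is small, because Lemma 4.4 i) gives $\phi(-r)\le E+2B$. Fix a small $u$, and let

$$\mathcal P_R=\{c_1r+c_2u:\ |c_1|,|c_2|\le2R\}.$$

By Lemma 2.1 and convexity, $\phi\le CR^{p+1}\alpha^2$ on $\mathcal P_R$ for $R\ge1$. Let $\omega$ be the oscillation of $\psi$ on $\mathcal P_1+[-2,2]d$. We claim that

$$\omega\le C\beta\alpha^{p-1},\tag{15}$$

with $C$ independent of $A$.

Lemma 4.4 iii) with $\kappa=\alpha^2$ gives $\omega\le C(B+\|b\|\alpha)$. If $t$ is not calm, this is at most $C\beta\alpha^3$. If $t$ is calm, it is at most $C\eta^{1.99}\le\beta^3$. This proves (15), except at calm times with $p=4$.

In that case take $R=\eta^{-0.05}$. Then $\phi\le C\eta^{0.74}$ on $\mathcal P_R$. By Lemma 4.4 iii),

$$|\psi|\le C\big(\eta^{1.99}+\eta^{1.495+0.592}\big)\le C\eta^{1.99}\qquad\text{on }\mathcal P_R+[-20,20]d.$$

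For $y\in\mathcal P_1$ and $|a_1|,|a_2|\le20$, consider $f(z)=\phi(zy+a_1d)-\phi(zy+a_2d)$. It is $O(\eta^{1.99})$ on $[0,R]$, and its fourth derivative is $C\alpha^5$-Lipschitz. By Lemma 2.1,

$$|f(1)-f(0)|\le C\big(\eta^{1.99}/R+R^4\alpha^5\big)\le C\eta^{2.04}.\tag{16}$$

For $|a|\le2$, convexity gives

$$\phi(y-w)-\phi(y-w-d)\le\psi(y+ad)\le\phi(y+w)-\phi(y+w-d).$$

With (16), we obtain $\omega\le\Delta+C\eta^{2.04}\le C\beta^4$, and (15) is proved. Since $\Delta=\Gamma(0)-\Gamma(-d)$, taking $y=-r$ in (16) also proves (14).

Now apply Lemma 2.1 to

$$(a,c_1,c_2)\longmapsto\psi(ad+c_1r/\alpha+c_2u/\alpha)$$

on cubes of side $\delta\alpha$, where $0<\delta<1$. On $[-1,0]\times[-\alpha,0]\times\{0\}$, its derivative of order $p-1$ is at most

$$C\big(\omega(\delta\alpha)^{1-p}+\delta\alpha\big)\le C\delta\alpha,$$

provided that $A\ge\delta^{-p}$.

Let $\mathcal E(z)=\nabla\Phi(x_k+z)-\nabla\mathcal T_{x_k}(z)$, so that $e=\mathcal E(r+d)$. For $a\in[0,1]$, the derivative $\frac d{da}\langle\mathcal E(r+ad),u\rangle$ is the difference, at $\vartheta=1$, between the function

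$$\vartheta\longmapsto\langle\nabla\psi(x_k+\vartheta(r+ad)),u\rangle$$

and its Taylor polynomial of degree $p-2$ at $0$. By the preceding bound, this difference is $O(\delta\alpha^2)$. Also $\|\mathcal E(r)\|\le\frac13\|r\|$ by (1). Fixing $\delta$ small, and then $A$, we get

$$|\langle e,u\rangle|\le\tfrac13\|r\|\,\|u\|+\tfrac19\alpha^2\qquad\text{for every small }u.$$

The choice $u=-r$ gives the first inequality of (13). If $\|u\|=1$ and $\phi(u)\le7$, then Lemma 2.1 gives $\phi(zu)\le Cz^2$ on $[0,1]$. So $c\alpha u$ is small, and hence $\sigma\le C\alpha$. □

**4.4. Proof of Proposition 4.2.** Return to the original units for $B$, $Y$ and the quantities of Section 4.2, keeping $\beta$ and $\Delta$ as pure numbers. Let $\mathcal Y=\int_IY$.

Inequalities (10) and (13) bound $\int_I(\|r\|^2+E+\sigma^2)$ by $C\int_I\beta^2\|v\|^2+\mathcal N$. Lemma 4.3 gives the same bound for $\eta^{-2}\int_I\|b\|^2$. It also gives $\int_IB=-\int_I\langle e,b\rangle+\mathcal N$. By Lemma 4.4 ii), $\int_IB\le\frac32\int_I\sigma\|b\|+\mathcal N$. Altogether,

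$$\mathcal Y+\int_I\sigma^2\le C\int_I\beta^2\|v\|^2+\mathcal N.\tag{17}$$

At a time that is not calm we have, in local units,

$$\beta^2\le2(\eta Y)^{1/2}+2(\eta^2Y)^{1/3}\le4\eta^{0.005}Y.$$

The contribution of these times is absorbed by the left side of (17). Therefore

$$\mathcal Y+\int_I\sigma^2\le C\int_{\rm calm}\Delta^{1/2}\|v\|^2+C\eta^{1.02}V.\tag{18}$$

This finishes the proof for $p\le3$.

Let $p=4$. In a window $W$, the quantities $d$ and $m^+$ are constant. If $W$ contains a calm time, put

$$\ell=\|d\|^{1/4},\qquad w=10\ell^{-3}d,\qquad G(y)=\Phi(y+w)-\Phi(y-w)-20\ell^{-3}m^+.$$

On a calm step, $\|s_k\|\sim\ell$. In local units, $w$ is the vector of Section 4.3, and $G=\Gamma-20\|d\|^{-3/4}B^+$. So (12) and (14) give, for each calm step contained in $W$,

$$\int_{t_k}^{t_{k+1}}(\Delta-C\eta^{2.04})\|v\|^2\le G(x_{k+1})-G(x_k),\qquad|G(x_{k+1})|\le C\eta\int_{t_k}^{t_{k+1}}Y.$$

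A *run* is a maximal sequence $k_1,\dots,k_2$ of consecutive calm steps contained in one window. Let $n=\lceil\eta^{-0.005}\rceil$. On a run put

$$\chi_k=\min\{1,\ (k-k_1)/n,\ (k_2-k)/n\},$$

and put $\chi=0$ elsewhere. Multiply the first inequality by $\chi_k$ and sum by parts. This gives

$$\int_{\chi=1}\Delta\|v\|^2\le C\eta^{1.005}\mathcal Y+C\eta^{2.04}V.\tag{19}$$

Let $\mathcal L$ be the set of calm times with $\chi<1$. Each run contributes at most $Cn\ell^5$ to $\int_{\mathcal L}\|v\|^2$, and the steps cut by the ends of $W$ contribute at most $C\ell^5$.

Two runs in $W$ are separated by a whole step that is not calm. On such a step $\int Y\ge c\eta^{0.99}\ell^5$. This follows from the definition of calm if $\|r\|\le\|d\|/2$. Otherwise,

$$\tau_k\|r\|^2\ge c\|s_k\|^{-3}\max(\|s_k\|,\ell)^8\ge c\ell^5.$$

Moreover $\ell^5\le T^{7/8}\|d\|^2+T^{-35/24}$, so that $\sum_W\ell^5=\mathcal N$. Hence

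$$\int_{\mathcal L}\|v\|^2\le Cn\eta^{-0.99}\mathcal Y+\mathcal N.$$

By (12) and the Cauchy–Schwarz inequality,

$$\int_{\mathcal L}\Delta^{1/2}\|v\|^2\le C(\eta\mathcal Y)^{1/2}\big(\eta^{-0.995}\mathcal Y+\mathcal N\big)^{1/2}\le o(1)\,\mathcal Y+\mathcal N.$$

Combining this with (18), (19) and $\int_I\|v\|^2\le\frac32V$, we obtain

$$\mathcal Y+\int_I\sigma^2\le C\big(\eta^{1.005}\mathcal YV\big)^{1/2}+C\eta^{1.02}V.$$

The proposition follows. □

**4.5. Proof of Theorem 4.1.** Take $T=2^j$ in Proposition 4.2. Since $\bar F$ is nonincreasing,

$$\int_{2^j}^{2^{j+1}}\sigma\le C\eta_j^{0.5025}\Big(\int_{2^{j-3}}^{2^{j-2}}\bar F+2^{-j/4}\Big)^{1/2}.$$

The series $\sum\eta_j^{1.005}$ converges. Put $I_n=\int_0^{t_n}\bar F$. Applying the Cauchy–Schwarz inequality to the large values of $j$, we find $C'$, independent of $n$, such that

$$\int_0^{t_n}\sigma\le C'+\tfrac14\sqrt{I_n}.$$

Let $\xi\in S$ and $R_n=\max_{k\le n}\|x_k-\xi\|$. By (7), both $\frac12R_n^2$ and $I_n$ are at most

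$$\tfrac12R_0^2+R_n\big(C'+\tfrac14\sqrt{I_n}\big).$$

So $R_n$ and $I_n$ are bounded, and $\int_0^\infty\sigma<\infty$. By (7) again, $\|x_k-\xi\|$ has a limit for each $\xi\in S$. Since $\bar F$ is integrable and nonincreasing, $t_k\Phi(x_k)\to0$. Every weak cluster point therefore lies in $S$. These two facts imply weak convergence to a point of $S$, by Opial's lemma [15].

Finally, $\sum_{i=k}^{2k-1}\tau_i^{-\frac{p+1}{p-1}}\le\frac32\Phi(x_k)$. By Jensen's inequality,

$$t_{2k}\ge c\,k^{\frac{2p}{p+1}}\,\Phi(x_k)^{-\frac{p-1}{p+1}}.$$

So $u_k=k^p\Phi(x_k)$ satisfies $u_{2k}\le o(1)\,u_k^{\frac{p-1}{p+1}}$. Hence $u_{2^j}\to0$, and $u_k\to0$ because $\Phi(x_k)$ is nonincreasing. □

**4.6. Even functions.** Bruck's symmetry argument [8] now gives the algorithmic counterpart of [1, Proposition 4.5].

**Corollary 4.6.** Under the assumptions of Theorem 4.1, if $\Phi$ is even, then $(x_k)$ converges strongly.

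*Proof.* Sum (7) from $k$ to $n-1$ with $\xi=-x_n$. The parallelogram identity gives

$$\|x_k-x_n\|^2\le2\big(\|x_k\|^2-\|x_n\|^2\big)+4\sup_i\|x_i\|\int_{t_k}^\infty\sigma.$$

Since $0\in S$, the sequence $\|x_k\|$ converges. Hence $(x_k)$ is a Cauchy sequence. □

**Remark 4.7.** The example of Section 3 is infinite-dimensional. We do not decide whether the iterates converge for $p\ge5$ in finite dimension. Nor do we treat $M<3L$ when $p\le4$, or rules that adapt $M$ along the iterations.
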